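# Decomposing the Quantum Free Energy at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov entropy decomposition bounds the free energy of a quantum system by a convex program over locally consistent density matrices. For general spin chains, its error was known to decay exponentially on a length that is doubly exponential in the inverse temperature $\beta$. In this paper we show that the length is $O(\beta)$, which is optimal up to a factor $\log\beta$. More generally, when a system is arranged in layers with at most $n$ interactions between consecutive layers, the decomposition into slabs converges on the length $O(\beta\log 2n)$. This holds in every dimension and at every temperature, without assumptions on commutativity or decay of correlations. The proof replaces the consistency constraints by messages, as in the blending of learning and inference for structured prediction, and controls the cost of each message through the real-time evolution of the system.

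## 1 Introduction

A classical graphical model whose region graph has no cycles is described by its local marginals. Beliefs that agree on their overlaps extend to a global distribution whose entropy is the Bethe entropy. The free energy is therefore the exact value of a low dimensional convex program.

Poulin and Hastings (2011) introduced the quantum counterpart of this program, the Markov entropy decomposition (MED). It always gives a lower bound on the free energy. However, density matrices that agree on their overlaps may have no common extension, so the bound is not exact even on a chain. Poulin and Hastings gave no convergence guarantee, and suggested that the accuracy is governed by the decay of conditional mutual information.

That decay is now known to occur on a length linear in $\beta$ (arXiv:2612.29166). It concerns only the true marginals, whereas the program minimizes over all consistent beliefs. The best guarantee for the program itself is due to Scalet et al. (2025). On chains their length is doubly exponential in $\beta$, which they identify as the obstacle to scaling the temperature to zero. In higher dimensions they need both high temperature and a commutativity condition.

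In this paper we show that the program converges on the thermal length. For a chain of $N$ sites and overlaps of $\ell$ sites, its error is at most $CNe^{-c\ell/\beta}$. For a lattice box decomposed into slabs, the length grows only by the logarithm of the cross-section.

Our starting point is the approach of Hazan, Schwing, McAllester and Urtasun (2012). They replace an inner optimization over consistent beliefs by a sum of region terms with free messages. The resulting bound holds for all messages, whether or not the beliefs agree. This freedom is essential in the quantum setting. Beliefs cannot be joined one overlap after another, since each joining disturbs the marginals needed for the next. A message, in contrast, simply becomes a new potential for the rest of the system. We are thus left with a single overlap, which we analyze by complex interpolation.

Section 2 reviews the model and the MED. Section 3 derives the decomposed bound and proves its convergence, and Section 4 shows that the length is nearly optimal. Sections 5 and 6 give the consequences for beliefs and for learning. Section 7 discusses earlier work.

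## 2 Background

We consider finitely many sites of dimension $d$ and a temperature $0<\epsilon\le1$, and set $\beta=1/\epsilon$. The free energy of a Hermitian operator $H$ is

$$F(H)=-\epsilon\log\operatorname{Tr}e^{-H/\epsilon}=\min_\omega\{\operatorname{Tr}\omega H-\epsilon S(\omega)\},$$

where $S$ is the von Neumann entropy. The minimum over density matrices is attained by the Gibbs state $\gamma\propto e^{-H/\epsilon}$. We write $D(\cdot\|\cdot)$ for the relative entropy.

We use three forms of strong subadditivity (Lieb and Ruskai, 1973). The conditional entropy $S(A|B)=S(AB)-S(B)$ is concave in the state, it satisfies $S(A|BC)\le S(A|B)$, and it satisfies $S(A|B)+S(A|C)\ge0$. Elsewhere $C$ and $c$ denote positive absolute constants.

### 2.1 Layered models

A *Pauli string* is a tensor product of single-site Weyl (generalized Pauli) unitaries. Let $\|A\|_P$ be the sum of the absolute values of the coefficients of $A$ in this basis. This norm dominates the operator norm $\|A\|$, is submultiplicative, and is invariant under conjugation by Pauli strings.

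The sites are partitioned into layers $1,\dots,N$, and $H=\sum_Xh_X$, where $h_X$ is Hermitian and supported on $X$. We assume:

- $\|h_X\|_P\le1$, and each support meets at most $g$ supports, including itself.
- Each support lies within two consecutive layers.
- For every $j$, at most $n\ge1$ supports *cross* from layer $j$ to layer $j+1$, that is, meet both.

Since $\|h_X\|_P\le d^{|X|}\|h_X\|$, every bounded finite-range Hamiltonian has this form after rescaling. A nearest-neighbor chain has $n=1$ and $g=3$. A box of side $N$ in $\mathbb Z^D$ has $n=O(N^{D-1})$.

### 2.2 Regions and the Markov entropy decomposition

Group the layers into consecutive blocks $B_1,\dots,B_K$ of $\ell$ layers each, the last possibly shorter, and set $B_{K+1}=\emptyset$. The regions are $r_k=B_kB_{k+1}$. The potential $\theta_k$ is the sum of the terms that meet $B_k$ and no earlier block. It is supported on $r_k$, and $H=\sum_k\theta_k$.

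Beliefs are density matrices $b_k$ on $r_k$. They are *consistent* if $b_k$ and $b_{k+1}$ agree on $B_{k+1}$. We study

$$F_\ell=\min_{b\text{ consistent}}\mathcal G(b),\qquad \mathcal G(b)=\sum_{k=1}^K\Big(\operatorname{Tr}b_k\theta_k-\epsilon S(B_k|B_{k+1})_{b_k}\Big).\tag{1}$$

The MED is the site-by-site version of this program. It numbers the sites and assigns to each site $i$ a *shield* $\Sigma_i$ of previously numbered sites. It then minimizes the energy minus $\epsilon\sum_iS(i|\Sigma_i)$ over states on the sets $\{i\}\cup\Sigma_i$ that agree on their intersections.

Number the sites from the last layer to the first, and let $\Sigma_i$ contain all previously numbered sites at most $2\ell-1$ layers from $i$. A feasible point of the MED then defines consistent beliefs. By strong subadditivity and the chain rule, $\sum_{i\in B_k}S(i|\Sigma_i)\le S(B_k|B_{k+1})$. Hence

$$F_\ell\le F_{\rm MED}\le F(H),\tag{2}$$

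where the second inequality is that of Poulin and Hastings. It therefore suffices to bound $F(H)-F_\ell$.

## 3 Free energy bounds and decompositions

A *message* $\lambda_k$ is a Hermitian operator on $B_k$, with $\lambda_1=\lambda_{K+1}=0$. The following is the noncommutative form of the decomposed bound of Hazan et al. (2012, Theorem 1), with conditional entropies in place of region entropies.

**Theorem 1.** *Define*

$$\Phi_k(A)=\min_{b_k}\{\operatorname{Tr}b_kA-\epsilon S(B_k|B_{k+1})_{b_k}\},\qquad\Psi(\lambda)=\sum_{k=1}^K\Phi_k(\theta_k-\lambda_k+\lambda_{k+1}).$$

*Then $\Psi(\lambda)\le F_\ell\le F(H)$ for every $\lambda$, and $\Psi$ is jointly concave in the potentials and the messages.*

**Proof:** On consistent beliefs the messages cancel, so $\Psi(\lambda)\le\mathcal G(b)$. The marginals of $\gamma$ are consistent and satisfy $S(\gamma)\le\sum_kS(B_k|B_{k+1})_\gamma$, so their value is at most $F(H)$. Each $\Phi_k$ is a minimum of affine functions. $\square$

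We choose the messages one at a time. Consider systems $L,M,R$ and an operator $H=H'+H''$, with $H'$ on $LM$ and $H''$ on $MR$. For states $\rho$ on $LM$ and $\sigma$ on $MR$ set

$$G(\rho,\sigma)=\operatorname{Tr}\rho H'+\operatorname{Tr}\sigma H''-\epsilon S(L|M)_\rho-\epsilon S(\sigma).$$

The *defect* of $H$ is $\delta(H)=F(H)-\min G(\rho,\sigma)$, where the minimum is over pairs that agree on $M$.

**Lemma 2.** *Let $\delta\ge0$. Suppose that for every $k\le K-2$ and every Hermitian $v$ on $B_k$, the operator $v+\theta_k+\dots+\theta_K$ has defect at most $\delta$ with respect to $L=B_k$, $M=B_{k+1}$ and $R=B_{k+2}\cdots B_K$. Then*

$$\sup_\lambda\Psi(\lambda)\ge F(H)-N\delta/\ell .$$

**Proof:** The hypothesis also holds for $k=K-1$, since $R$ is then empty and the defect vanishes. Suppose $\lambda_k$ has been chosen. Set $H'=\theta_k-\lambda_k$, $H''=\sum_{j>k}\theta_j$ and $H_k=H'+H''$. The function

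$$G(\rho,\sigma)+\operatorname{Tr}\rho\lambda_{k+1}-\operatorname{Tr}\sigma\lambda_{k+1}$$

is continuous and convex on the compact set of all pairs of states, and affine in $\lambda_{k+1}$. Its supremum over $\lambda_{k+1}$ is infinite unless the pair agrees on $M$. By the minimax theorem, for every $\eta>0$ there is a message $\lambda_{k+1}$ with

$$\Phi_k(\theta_k-\lambda_k+\lambda_{k+1})+F(H_{k+1})\ge F(H_k)-\delta-\eta .$$

Sum over $k\le K-1$, use $H_1=H$, $F(H_K)=\Phi_K(\theta_K-\lambda_K)$ and $K-1\le N/\ell$, and let $\eta\to0$. $\square$

The incoming message has unknown norm and no local structure, so we need a bound on the defect that does not depend on it. We obtain one from the norm

$$\|O\|_*=\inf\Big\{\sum_i\|a_i\|\,\|b_i\|\;:\;O=\sum_ia_ib_i,\ \ a_i\text{ on }LM,\ \ b_i\text{ on }MR\Big\}.$$

The function $\varphi(t)=\log\|e^{-itH}\|_*$ is nonnegative. It vanishes when $H'$ and $H''$ commute, so the next lemma contains the exactness of the classical program.

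**Lemma 3.** *For every $H=H'+H''$,*

$$\delta(H)\le\int_{-\infty}^{\infty}\frac{\pi\epsilon^2}{4\sinh^2(\pi\epsilon t/2)}\,\varphi(t)\,dt .$$

**Proof:** Let $\rho,\sigma$ have the common marginal $\mu$ on $M$. We may assume they are positive definite, by mixing both with the maximally mixed state and taking a limit. Define

$$\Omega(z)=\sigma^{1-z}\mu^{z-1}\rho^{1-z},\qquad f(z)=\operatorname{Tr}\big[e^{-z(H-F(H))/\epsilon}\,\Omega(z)\big].$$

The function $f$ is entire and is bounded on the strip $0\le\operatorname{Re}z\le1$.

The operator $\Omega(0)=\sigma\mu^{-1}\rho$ need not be a state, but it satisfies $\operatorname{Tr}_R\Omega(0)=\rho$ and $\operatorname{Tr}_L\Omega(0)=\sigma$. Thus $f(0)=1$. Differentiating the three factors of $\Omega$ contributes $S(\sigma)$, $-S(\mu)$ and $S(\rho)$ to $f'(0)$, and therefore

$$\epsilon f'(0)=F(H)-G(\rho,\sigma).\tag{3}$$

On the line $\operatorname{Re}z=1$, the operator $\Omega(z)$ is unitary and the exponential has trace norm one. Hence $|f|\le1$ there.

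On the line $z=iy$, take $a$ on $LM$ and $b$ on $MR$. Then

$$\operatorname{Tr}[ab\,\Omega(iy)]=\operatorname{Tr}_M\big[(\tilde b\mu^{-1/2})\,\mu^{iy}\,(\mu^{-1/2}\tilde a)\big],$$

where $\tilde a=\operatorname{Tr}_L(\rho^{1-iy}a)$ and $\tilde b=\operatorname{Tr}_R(b\sigma^{1-iy})$. Write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. For every operator $x$ on $M$,

$$|\operatorname{Tr}x\mu^{-1/2}\tilde a|\le\|x\mu^{-1/2}\rho^{1/2}\|_2\,\|\rho^{1/2-iy}a\|_2\le\|x\|_2\|a\|,$$

because $\operatorname{Tr}_L\rho=\mu$. Hence $\|\mu^{-1/2}\tilde a\|_2\le\|a\|$, and likewise $\|\tilde b\mu^{-1/2}\|_2\le\|b\|$. Consequently $|\operatorname{Tr}[ab\,\Omega(iy)]|\le\|a\|\|b\|$, and $\log|f(iy)|\le\varphi(y/\epsilon)$.

Hirschman's (1952) form of the three lines theorem states that a bounded analytic function on the strip satisfies, for $0<x<1$,

$$\log|f(x)|\le\frac{\sin\pi x}{2}\int_{-\infty}^\infty\Big(\frac{\log|f(iy)|}{\cosh\pi y-\cos\pi x}+\frac{\log|f(1+iy)|}{\cosh\pi y+\cos\pi x}\Big)dy .$$

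Since $\varphi\ge0$, $\sin\pi x\le\pi x$ and $\cosh\pi y-\cos\pi x\ge2\sinh^2(\pi y/2)$, we obtain

$$\frac{\log|f(x)|}{x}\le\int_{-\infty}^\infty\frac{\pi\,\varphi(y/\epsilon)}{4\sinh^2(\pi y/2)}\,dy .$$

Let $x\to0$, use (3), and substitute $y=\epsilon t$. $\square$

Thus only times of order $\beta$ matter. By the Lieb–Robinson bound, $e^{-itH}$ is close to a single product $ab$ at such times. That estimate is in operator norm, however, and $\|\cdot\|_*$ can be larger by a factor that grows with the dimension. The next two lemmas work directly in the larger norm.

In the setting of Lemma 2, call $L$ layer $0$ and number the layers of $M$ by $1,\dots,\ell$. The operator has the form $H=u+\sum_Xh_X$, where $u$ is an arbitrary Hermitian operator on $L$ and $X$ ranges over the supports that meet $MR$.

For $0\le j\le\ell$, define $\|\cdot\|_j$ like $\|\cdot\|_*$, but with each $a_i$ supported on layers $\le j$. These norms decrease with $j$, and $\|\cdot\|_\ell=\|\cdot\|_*$. If $a'$ acts on layers $\le j$ and $b'$ on layers $>j$, then $a'b'a_ib_i=(a'a_i)(b'b_i)$. Every Pauli string is such a product $a'b'$. Therefore

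$$\|a'b'O\|_j\le\|a'\|\,\|b'\|\,\|O\|_j,\qquad\|AO\|_j\le\|A\|_P\,\|O\|_j .\tag{4}$$

An *evolution of duration $t$* is the propagator over $[0,t]$ of a piecewise constant Hamiltonian $H(s)=u(s)+\sum_Xh_X(s)$, with $u(s)$ on $L$, the same supports $X$, and $\|h_X(s)\|_P\le1$.

**Lemma 4.** *Let $U$ be an evolution of duration $t>0$. Let $m\ge4gt$ and $B\ge0$ be integers with $j+mB\le\ell$. Then*

$$\|UO\|_{j+mB}\le\exp\big(2nt\,(2gt/m)^B\big)\,\|O\|_j .$$

**Proof:** By splitting $U$ into $m$ equal steps, it suffices to treat $m=1$, so that $2gt\le1/2$. Let $H_>(s)$ consist of the terms inside layers $>j$. Let $U(t,s)$ and $U_>(t,s)$ be the propagators of $H$ and $H_>$ from time $s$ to time $t$. The unitary $W(s)=U(t,s)U_>(t,s)^\dagger$ satisfies $W(t)=1$ and

$$W'(s)=iW(s)Q(s),\qquad Q(s)=U_>(t,s)\big(H(s)-H_>(s)\big)U_>(t,s)^\dagger .$$

The conjugation fixes $u(s)$ and the terms inside layers $\le j$. For each of the at most $n$ crossing terms, expand it in its Dyson series of nested commutators.

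In a nonzero commutator of order $k$, each new support meets an earlier one, which leaves at most $g^kk!$ sequences. Each has $\|\cdot\|_P\le2^k$, and the time integral has volume at most $t^k/k!$. The contribution of order $k$ is therefore Hermitian, supported on layers $\le j+1+k$, and of $\|\cdot\|_P$-norm at most $(2gt)^k$.

Collect the orders $k\ge B$ in $Q_1$ and set $Q_0=Q-Q_1$. Then $Q_0$ is Hermitian and supported on layers $\le j+B$, and $\|Q_1\|_P\le2n(2gt)^B$. Expand $W(0)$ in a Dyson series in $Q_1$ around the propagators of $Q_0$, which are unitaries on layers $\le j+B$. By (4), left multiplication by $W(0)$ increases $\|\cdot\|_{j+B}$ by a factor at most $\exp(2nt(2gt)^B)$.

Finally, $U=W(0)U_>(t,0)$, and (4) gives $\|U_>(t,0)O\|_{j+B}\le\|U_>(t,0)O\|_j\le\|O\|_j$. $\square$

Take $O=1$, $j=0$, $m=\lceil4gt\rceil$ and $B=\lfloor\ell/m\rfloor$. This gives $\varphi(t)\le2nt$ for all $t>0$, and also

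$$\varphi(t)\le\begin{cases}8gnt^2\,2^{-\ell}&\text{if }0<t\le1/(4g),\\[2pt]4nt\,2^{-\ell/(8gt)}&\text{if }t>1/(4g).\end{cases}\tag{5}$$

For exponential convergence, we first isolate the part of the evolution that travels halfway across $M$. We then apply Lemma 4 to that part alone.

**Lemma 5.** *Set $B=\lceil\log_28n\rceil$ and $t_0=\ell/(64gB)$, and assume $t_0\ge1$. Then $\varphi(t)\le5gnt^2e^{-\ell/4}$ for $0\le t\le t_0$.*

**Proof:** Set $q=\lfloor\ell/2\rfloor$, and let $H_>$ consist of the terms inside $MR$. For $X$ crossing from layer $0$ to layer $1$, put $A_X(s)=e^{-isH_>}h_Xe^{isH_>}$. Define $A^q_X(s)$ in the same way, keeping only the terms of $H_>$ inside layers $1,\dots,q$.

We expand the difference in irreducible paths, following Chen and Lucas (2021). With $\mathcal L_Y=-i[h_Y,\cdot\,]$,

$$A_X(s)=\sum_{p\ge0}\frac{s^p}{p!}\sum_{Y_1,\dots,Y_p}\mathcal L_{Y_p}\cdots\mathcal L_{Y_1}h_X,$$

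where the letters $Y_i$ range over the supports of $H_>$. Put $Y_0=X$. Call a letter an *exit* if it crosses from layer $q$ to layer $q+1$. The words with no exit sum to $A_X^q(s)$.

In any other word, mark the first exit. Then repeatedly mark the earliest letter that meets the letter just marked. In a word that contributes, every letter after $Y_0$ meets an earlier one, so this process ends at $Y_0$. It gives a path $X=X_0,X_1,\dots,X_k$ in which consecutive supports meet. Necessarily $k\ge q$, and there are at most $g^k$ paths of length $k$.

Fix such a path. The words that produce it are obtained by filling the gaps independently. Between $X_j$ and $X_{j+1}$, the allowed letters are those that are not exits and are disjoint from $X_{j+2},\dots,X_k$. After $X_k$, all letters are allowed. Let $\mathcal L_j$ be the sum of $\mathcal L_Y$ over the letters allowed in the gap following $X_j$. These words sum to

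$$\int_{s_0+\dots+s_k=s}e^{s_k\mathcal L_k}\mathcal L_{X_k}\cdots e^{s_1\mathcal L_1}\mathcal L_{X_1}e^{s_0\mathcal L_0}h_X,$$

where the simplex has volume $s^k/k!$.

Expand the $k$ commutators, and expand $h_{X_0},\dots,h_{X_k}$ in Pauli strings. Moving the strings to the left only conjugates the intervening Hamiltonians. Hence $A_X(s)-A^q_X(s)$ is a linear combination of operators $PU$, with $P$ a Pauli string and $U$ an evolution of duration $2s$. The total absolute weight of this combination is at most

$$\sum_{k\ge q}\frac{(2gs)^k}{k!}\le2gs\,e^{2egs-q+1}.\tag{6}$$

Now $W(s)=e^{-isH}e^{isH_>}$ solves $W'=-iWQ$ with $Q=u+\sum_XA_X$. Let $W_0$ solve $W_0'=-iW_0Q_0$ with $Q_0=u+\sum_XA_X^q$ and $W_0(0)=1$. It is a unitary on layers $\le q$. Duhamel's formula gives

$$e^{-itH}=W_0(t)e^{-itH_>}-i\int_0^tW(s)\,\big(Q(s)-Q_0(s)\big)\,O_s\,ds,$$

where $O_s=W_0(s)^\dagger W_0(t)e^{-itH_>}$. The first term has $\|\cdot\|_*\le1$, and $\|O_s\|_q\le1$.

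Each product $W(s)PU$ is a Pauli string times an evolution of duration $4s$. Apply Lemma 4 with $j=q$ and $m=\lceil16gt_0\rceil$, which is allowed because $mB\le32gt_0B=\ell/2$. Together with (4), it gives

$$\|W(s)PUO_s\|_*\le\exp(8ns\,2^{-B})\le e^s .$$

Combining this with (6) and summing over the at most $n$ supports $X$,

$$\|e^{-itH}\|_*\le1+gnt^2e^{(2e+1)gt-q+1}\le1+5gnt^2e^{-\ell/4}.$$

The last step uses $(2e+1)gt_0\le\ell/4$ and $q\ge(\ell-1)/2$. $\square$

Since $-H$ satisfies the same assumptions as $H$, all the bounds on $\varphi(t)$ hold for $\varphi(-t)$ as well. We can now state the convergence of the decomposition.

**Theorem 6.** *For every layered Hamiltonian, every $\beta\ge1$ and every $\ell\ge1$,*

$$0\le F(H)-F_{\rm MED}\le F(H)-F_\ell\le F(H)-\sup_\lambda\Psi(\lambda)\le\Delta,$$

*where*

$$\Delta=C\,\frac{Nn}{\ell}\,\exp\Big(-c\max\Big\{\frac{\ell}{g\beta\log2n},\ \sqrt{\frac{\ell}{g\beta}}\Big\}\Big).$$

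**Proof:** By (2), Theorem 1 and Lemma 2, it suffices to show that every operator in Lemma 2 has a defect $\delta$ satisfying

$$\delta\le Cn\,e^{-\epsilon t_0}\qquad\text{and}\qquad\delta\le Cn\,e^{-\frac12\sqrt{\epsilon\ell/g}}.\tag{7}$$

We always have $\delta\le2n$. Indeed, the state $\rho_L\otimes\sigma$ has entropy at least $S(L|M)_\rho+S(\sigma)$. Its energy differs from that of the pair $(\rho,\sigma)$ only on the at most $n$ terms that cross from $L$ to $M$. This proves the first bound when $\epsilon t_0<1$, and the second when $\epsilon\ell<g$.

For the remaining cases, note that the kernel in Lemma 3 is at most $Ct^{-2}e^{-\epsilon|t|}$. If $\epsilon t_0\ge1$, then $t_0\ge1$. We use Lemma 5 up to time $t_0$ and $\varphi(t)\le2nt$ beyond it:

$$\delta\le Cngt_0e^{-\ell/4}+Cn\int_{t_0}^\infty e^{-\epsilon t}\,\frac{dt}t\le Cn\,e^{-\epsilon t_0}.$$

Here we used $gt_0\le\ell$ and $1\le\epsilon t_0\le\ell/8$.

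If $\epsilon\ell\ge g$, put $\alpha=\ell\log2/(8g)$. By (5),

$$\delta\le Cn2^{-\ell}+Cn\int_0^\infty e^{-\epsilon t-\alpha/t}\,\frac{dt}t=Cn2^{-\ell}+Cn\int_{-\infty}^\infty e^{-2\sqrt{\epsilon\alpha}\cosh v}\,dv .$$

Since $\cosh v\ge1+v^2/2$ and $\epsilon\alpha\ge(\log2)/8$, the last integral is at most $Ce^{-2\sqrt{\epsilon\alpha}}$. Both $2\sqrt{\epsilon\alpha}$ and $\ell\log2$ are at least $\frac12\sqrt{\epsilon\ell/g}$, which completes (7). $\square$

On a chain, shields of $O(\beta\log(N/\eta))$ sites therefore determine the total free energy to within $\eta$. On a box of side $N$ in $\mathbb Z^D$, slabs of thickness $O(\beta\log N\log(N/\eta))$ do the same. For error $\eta$ per site, thickness $O(\beta\log^2(1/\eta))$ suffices, independently of $N$. These statements hold also at and below critical temperatures.

## 4 Evaluation on the XX chain

We evaluate the decomposition on the chain with terms $h=-\frac12(\sigma^x\otimes\sigma^x+\sigma^y\otimes\sigma^y)$. It is equivalent to free fermions with energies $-2\cos k$ (Lieb, Schultz and Mattis, 1961). It shows that rapid convergence cannot begin before the shield has length of order $\beta$.

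**Theorem 7.** *For this chain, with shields consisting of the previous $p$ sites and $2(p+1)\le\beta$,*

$$\liminf_{N\to\infty}\frac{F(H)-F_{\rm MED}}N\ge\frac1{8(p+1)^2}.$$

**Proof:** The free energy per site tends to

$$-\frac2\pi-\epsilon\int_{-\pi}^\pi\log\big(1+e^{-2|\cos k|/\epsilon}\big)\frac{dk}{2\pi}\ \ge\ -\frac2\pi-\frac{\epsilon^2}2,$$

where we used $\log(1+x)\le x$, and $\sin x\ge2x/\pi$ on $[0,\pi/2]$.

Take a translation invariant ground state of the ring with $m=2p+2$ sites. Its energy per site is

$$-\frac2{m\sin(\pi/m)}\le-\frac2\pi-\frac\pi{3m^2}.$$

Its marginals on consecutive sites form a feasible point of the MED on the open chain.

Let $S_j$ be the entropy of $j$ consecutive sites of the ring. For $j\le p$, the entropies of a site conditioned on its $j$ left neighbors and on its $j$ right neighbors both equal $S_{j+1}-S_j$. Their sum is nonnegative, so each is nonnegative. The MED objective of this point is thus at most its energy. The gap per site is therefore at least $\pi/(3m^2)-\epsilon^2/2$, which is at least $1/(2m^2)$ because $\epsilon\le1/m$. $\square$

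Take $p$ near $\beta/2$. It follows that any bound on the error per site of the form $\mathrm{poly}(\beta)\,e^{-p/\xi}$ requires $\xi=\Omega(\beta/\log\beta)$.

## 5 The dual aspects: beliefs and marginals

The messages are Lagrange multipliers for the consistency constraints in (1). The optimal beliefs need not come from a global state. Nevertheless, the accuracy of the bound forces each of them to be close to the true marginal on its entire region.

**Theorem 8.** *Let $b$ minimize (1), and let $\gamma_j$ be the marginal of the Gibbs state on $r_j$. Then $D(\gamma_j\|b_j)\le\beta\Delta$ for every $j<K$.*

**Proof:** On consistent beliefs, the entropy in (1) equals

$$S(r_j)+\sum_{k<j}S(B_k|B_{k+1})+\sum_{j<k<K}S(B_{k+1}|B_k).$$

Hence $\mathcal G(b)+\epsilon S(b_j)$ is convex. Write $\gamma$ also for the family of true marginals, and put $b^s=(1-s)b+s\gamma$ for $0<s<1$. By optimality and convexity,

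$$\mathcal G(b)\le\mathcal G(b^s)\le(1-s)\mathcal G(b)+s\mathcal G(\gamma)-\epsilon\big[S(b_j^s)-(1-s)S(b_j)-sS(\gamma_j)\big].$$

The bracket equals $(1-s)D(b_j\|b_j^s)+sD(\gamma_j\|b_j^s)$. Therefore

$$\epsilon D(\gamma_j\|b^s_j)\le\mathcal G(\gamma)-\mathcal G(b)\le F(H)-F_\ell\le\Delta .$$

Let $s\to0$ and use the lower semicontinuity of the relative entropy. $\square$

## 6 Extensions: learning the Hamiltonian

Let the terms $h_X(w)$ be linear in parameters $w$, which range over a compact convex set on which the assumptions of Section 2.1 hold. Write $\gamma_w$ and $\Psi_w$ for the corresponding Gibbs state and decomposed bound. For a data state $\nu$, the log-loss at temperature $\epsilon$ is

$$-\epsilon\operatorname{Tr}\nu\log\gamma_w=\operatorname{Tr}\nu H(w)-F(H(w)).$$

Theorem 6 is uniform in $w$. Learning and inference can therefore be blended into one convex program, at an exponentially small cost in likelihood.

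**Corollary 9.** *The function $\Lambda(w,\lambda)=\operatorname{Tr}\nu H(w)-\Psi_w(\lambda)$ is jointly convex and upper bounds the log-loss. If $(\hat w,\hat\lambda)$ is within $\eta$ of its infimum, then*

$$D(\nu\|\gamma_{\hat w})\le\min_wD(\nu\|\gamma_w)+\beta(\Delta+\eta).$$

**Proof:** Convexity and the upper bound follow from Theorem 1. By Theorem 6, $\inf_\lambda\Lambda(w,\lambda)$ exceeds the log-loss by at most $\Delta$ for every $w$. The log-loss equals $\epsilon D(\nu\|\gamma_w)+\epsilon S(\nu)$. $\square$

The state $\nu$ is arbitrary, and it enters the program only through the expectations of the local terms.

## 7 Related work

The use of free messages in a bound that is jointly convex with the parameters comes from Hazan et al. (2012), who treat classical models and do not estimate the gap to the true loss. The program over beliefs is that of Poulin and Hastings (2011). Ground state relaxations based on local consistency are studied by Kull et al. (2024), by Fawzi, Fawzi and Scalet (2024), and, with message passing, by Lin, Rivera Cardoso and Bondesan (2026).

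The closest work is Scalet et al. (2025). They construct a dual solution from the effective Hamiltonians of the true Gibbs state. On chains they rely on the locality estimates of Kuwahara (2025), and their Remark 1 records the doubly exponential length. In higher dimensions they obtain shields of logarithmic radius, which are much smaller than our slabs, but only at high temperature and under a commutativity condition. Our messages come from the minimax theorem, so no effective Hamiltonian has to be controlled.

The decay of conditional mutual information in Gibbs states is studied by Kuwahara (2025), Chen and Rouzé (2025), Yang (2026) and in arXiv:2612.29166. The last work obtains a length linear in $\beta$ in every dimension. Evaluating $G$ on the true marginals gives $\epsilon I(L:R|M)_\gamma\le\delta(H)$, so bounding the defect is the stronger statement. For wide systems, our length is larger than theirs by the factor $\log2n$.

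Several of our tools are borrowed:

- Complex interpolation of products of density matrices is used by Wilde (2015) and by Sutter, Berta and Tomamichel (2017).
- Factoring a local evolution into blocks, up to an error in operator norm, is due to Osborne (2006) and Haah et al. (2018), building on Lieb and Robinson (1972).
- The commutator count in Lemma 4 is standard. Paying for small errors by their weight in the Pauli basis resembles probabilistic error cancellation (Temme, Bravyi and Gambetta, 2017).
- The path expansion in Lemma 5 is that of Chen and Lucas (2021).

For estimating the free energy of a chain alone, the tensor network algorithm of Kuwahara, Alhambra and Anshu (2021) is asymptotically faster. Our results concern the convex relaxation, which gives a valid bound for every choice of messages and can be optimized jointly with the parameters.

## 8 Conclusion and Discussion

We have shown that the Markov entropy decomposition of every quantum spin chain converges on a length linear in the inverse temperature, and that this is optimal up to a logarithm. The same argument gives convergence for slabs in every dimension and at every temperature. It also controls the beliefs and the likelihood of the learned Hamiltonian.

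Two questions are not resolved here. We do not know whether the factor $\log2n$ can be removed. It enters only through the choice of $B$ in Lemma 5. Also, our regions form a path, so in higher dimensions they span a full cross-section. Smaller regions create cycles in the region graph, and their analysis should require a mixing assumption, as it does for classical models.
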